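# Nonmonotone line searches with nonsummable tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Sachs and Sachs (2011) for nonmonotone line searches in Hilbert space requires summable tolerances $\nu_k$ in the descent test. We weaken this requirement for objective functions which are bounded below and have a bounded Hessian with modulus of continuity $\omega$. The step sizes are assumed to be bounded, and the directions to be steepest descent directions in a slowly varying metric, up to relative errors $\eta_k\downarrow0$. If $\sum\nu_k(\omega(\sqrt{\nu_k})^2+\eta_k^2)<\infty$, then the function values converge, and the gradients tend to zero provided the step sizes are not summable. For steepest descent and a Lipschitz-continuous Hessian, square summable tolerances therefore suffice. No convexity, compactness or assumption on the critical set is used. Examples in the plane, with unbounded iterates, show that the condition is sharp for nonincreasing bounds on the tolerances.

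**Keywords:** nonmonotone line search, Armijo's rule, Zoutendijk condition.

## 1. Descent methods with tolerances

Let $X$ be a real Hilbert space and let $f:X\to\mathbb R$ be Fréchet-differentiable and bounded below. We study methods for minimizing $f$ of the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=1,2,\dots,$$
with **directions** $d_k\in X$ and **step sizes** $\alpha_k\ge0$, and we write $g_k=\nabla f(x_k)$. A nonmonotone line search may accept steps which increase $f$. The best known rules of this kind are due to Grippo, Lampariello and Lucidi (1986) and to Zhang and Hager (2004).

Sachs and Sachs (2011) describe such methods by the inequalities
$$\lambda_k-\langle g_k,d_k\rangle\ge\sigma(x_k),\tag{1}$$
$$f(x_{k+1})-f(x_k)\le\varrho\,\alpha_k\langle g_k,d_k\rangle+\nu_k,\tag{2}$$
with $\varrho>0$, a **forcing function** $\sigma:X\to[0,\infty)$ and **tolerances** $\lambda_k,\nu_k\ge0$. Their Theorem 1 states that if
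$$\sum_k\alpha_k\lambda_k<\infty,\qquad\sum_k\nu_k<\infty,\tag{3}$$
then $f(x_k)$ converges and $\sum\alpha_k\sigma(x_k)<\infty$.

Later work on this framework has concentrated on complexity, for Lipschitz-continuous gradients and gradient related directions. Grapiglia and Sachs (2017) treated summable tolerances. Grapiglia and Sachs (2021) admitted arbitrary $\nu_k\to0$ and obtained $\inf_k\|g_k\|=0$. Their theorem on the limit $g_k\to0$ needs $\nu_k=o(\|g_k\|^2)$, which ties the tolerances to the iterates. Aminifard and Grapiglia (2025) bound the smallest gradient norm for $\nu_k=O(k^{-a})$. Already for $\nu_k=1/k$, these results do not decide whether $f(x_k)$ converges or whether $g_k\to0$.

Other convergence theories assume bounded iterates and a property of the critical set. This may be a Sard condition, as in Benaïm (1999) and Davis et al. (2020) for vanishing step sizes. It may also be a Kurdyka–Łojasiewicz inequality, see Liu, Mordukhovich and Shen (2026) for the rule of Grippo et al. We make no assumption of either kind.

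Our aim is to find out how far (3) can be relaxed. Suppose that the Hessian is bounded and has modulus of continuity $\omega$, that the step sizes are bounded, and that $d_k$ is a preconditioned negative gradient up to a relative error $\eta_k\downarrow0$. In Section 2 we make these assumptions precise and show that $\sum\nu_k<\infty$ can be replaced by
$$\sum_k\nu_k\big(\omega(\sqrt{\nu_k})^2+\eta_k^2\big)<\infty.\tag{4}$$

The proof separates the oscillation of the iterates across a valley from their much slower drift along it. This idea is known from the analysis of large gradient steps near a manifold of minimizers, see Arora, Li and Panigrahi (2022) and MacDonald and Vidal (2026). Here neither such a manifold nor a gap in the spectrum of the Hessian is available. We use instead a regularized Newton step, which appears only in the proof.

Section 3 deals with Armijo's rule. For steepest descent and a bounded, $\theta$-Hölder-continuous Hessian, (4) becomes $\sum\nu_k^{1+\theta}<\infty$. In Section 4 we apply the theory to inexact evaluations.

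In Section 5 we show that (4) is sharp. If a nonincreasing sequence violates it, then Armijo's rule can fail with tolerances bounded by this sequence. We also show that (3) cannot be relaxed in this way without assumptions on the Hessian, the directions and the step sizes.

## 2. General setting and convergence theorem

We begin with a standard fact about sequences.

**Lemma 1** *Let $a_k$ be bounded below and $a_{k+1}\le a_k-b_k+\varepsilon_k$, where $b_k,\varepsilon_k\ge0$ and $\sum\varepsilon_k<\infty$. Then $a_k$ converges and $\sum b_k<\infty$.*

Indeed, $a_k+\sum_{j\ge k}\varepsilon_j$ is bounded below and decreases by at least $b_k$ in step $k$.

A **modulus** is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. It satisfies $\omega(t)\ge\min\{t,1\}$, and $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. The main example is $\min\{t^\theta,1\}$ with $0<\theta\le1$. For a modulus $\omega$ and a nonincreasing sequence $\eta_k\in[0,1]$ we put
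$$w_k(t)=\omega(\sqrt t)^2+\eta_k^2,\qquad\Phi_k(t)=t\,w_k(t).$$
These functions are nondecreasing in $t$, and for $c\ge1$
$$w_{k+1}\le w_k\le2,\qquad w_k(ct)\le c\,w_k(t),\qquad\Phi_k(s+t)\le4\Phi_k(s)+4\Phi_k(t).\tag{5}$$

We use the following assumptions, in which $L\ge1$ and $\alpha_{max}>0$ are constants and $\tau_k\ge0$.

**(A1)** $f$ is twice Fréchet-differentiable, and for all $x,y\in X$
$$\|\nabla^2f(x)\|\le L,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le L\,\omega(\|x-y\|).$$

**(A2)** $d_k=-B_k(x_k)g_k+r_k$ with $\|r_k\|\le\eta_k\|g_k\|+\tau_k$. The operators $B_k(x)$ are self-adjoint with $L^{-1}I\le B_k(x)\le LI$, and for all $x,y\in X$
$$\|B_k(x)-B_k(y)\|\le L\,\omega(\|x-y\|),\qquad\|B_{k+1}(x)-B_k(x)\|\le\alpha_k\eta_k.$$

**(A3)** $\alpha_k\le\alpha_{max}$ and $\sum\alpha_k\tau_k^2<\infty$.

Steepest descent is the case $B_k=I$, $\eta_k=\tau_k=0$. Note that $\alpha_{max}$ need not be small compared with $1/L$. In this section, $c,C>0$ and the constants in $O(\cdot)$ depend only on $L,\alpha_{max},\varrho,\omega$ and may change from line to line.

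The next lemma does not involve the line search. It splits $f(x_k)$ into a part comparable to $\|g_k\|^2$ and a part which is almost nonincreasing.

**Lemma 2** *Under (A1)–(A3) there are numbers $V_k$ such that*
$$c\|g_k\|^2\le f(x_k)-V_k\le C\|g_k\|^2,\tag{6}$$
$$V_{k+1}-V_k\le C\alpha_k\big(\Phi_k(\|g_k\|^2)+\tau_k^2\big).\tag{7}$$

*Proof.* Put $s_k=\alpha_kd_k$ and
$$\gamma_k=\|g_k\|+\tau_k,\qquad E_k=\big(\omega(\|g_k\|)+\eta_k\big)\|g_k\|+\tau_k.$$
Then $\|r_k\|\le E_k\le2\gamma_k$ and
$$\|s_k\|\le C\alpha_k\gamma_k,\qquad\|g_{k+1}\|\le C\gamma_k,\qquad(\omega(\gamma_k)+\eta_k)\gamma_k\le4E_k.\tag{8}$$
For the last inequality, distinguish the cases $\tau_k\le\|g_k\|$ and $\tau_k>\|g_k\|$. It suffices to prove (7) with the right-hand side $C\alpha_kE_k^2$.

*Step 1: a regularized inverse of the Hessian.* Let $J=[-L^2,L^2]$. Choose a real function $\psi\in C_c^\infty(\mathbb R)$ such that on $J$
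$$\psi(t)>0,\qquad t\psi(t)\le1,\qquad t\psi(t)=1\ \text{ if }t\ge1/\alpha_{max}.$$
For instance, take $\psi(t)=1/(t+n(t))$ on $J$, where $n\ge0$ is smooth, equals $L^2+1$ for $t\le0$ and vanishes for $t\ge1/\alpha_{max}$. Define, at each point of $X$,
$$S_k=B_k^{1/2},\qquad M_k=S_k\,\nabla^2f\,S_k,\qquad P_k=S_k\,\psi(M_k)\,S_k.$$
The spectrum of $M_k(x)$ lies in $J$.

It is classical that every $\phi\in C_c^\infty(\mathbb R)$ satisfies $\|\phi(T)-\phi(T')\|\le C_\phi\|T-T'\|$ for bounded self-adjoint operators $T,T'$. This follows, after complexification, from $\phi(T)=\int\hat\phi(t)e^{itT}dt$ and $\|e^{itT}-e^{itT'}\|\le|t|\,\|T-T'\|$. We apply it to $\psi$ and to a function which equals $\sqrt t$ on $[1/L,L]$. It follows that $\|P_k(x)\|\le C$ and
$$\|P_k(x)-P_k(y)\|\le C\omega(\|x-y\|),\qquad\|P_{k+1}(x)-P_k(x)\|\le C\alpha_k\eta_k.\tag{9}$$

*Step 2: averaging.* Since $P_k$ need not be Lipschitz-continuous, we average it over past iterates. Let $a_k=\min\{1,2L\|s_k\|/\|g_k\|\}$, with $a_k=1$ if $g_k=0$. Define finitely supported probability measures by
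$$\mu_1=\delta_{x_1},\qquad\mu_{k+1}=(1-a_k)\mu_k+a_k\delta_{x_{k+1}},$$
and set $Q_k=\int P_k\,d\mu_k$ and $m_k=\int\|y-x_k\|\,d\mu_k(y)$.

We claim that $m_k\le\|g_k\|/L$. We have $m_1=0$, and $m_{k+1}=0$ if $a_k=1$. If $a_k<1$, then $a_k\|g_k\|=2L\|s_k\|$, and by induction
$$m_{k+1}\le(1-a_k)\frac{\|g_k\|}{L}+\|s_k\|=\frac{\|g_k\|}{L}-\|s_k\|\le\frac{\|g_{k+1}\|}{L}.$$
Hence (9) and Jensen's inequality give
$$\|Q_k-P_k(x_k)\|\le C\omega(\|g_k\|).\tag{10}$$
Moreover,
$$Q_{k+1}-Q_k=\int(P_{k+1}-P_k)\,d\mu_{k+1}+a_k\big(P_k(x_{k+1})-Q_k\big),$$
and $a_k\|g_{k+1}\|\le a_k\|g_k\|+L\|s_k\|\le3L\|s_k\|$. By (8)–(10),
$$\|(Q_{k+1}-Q_k)g_{k+1}\|\le C\alpha_k\eta_k\gamma_k+C\omega(\gamma_k)\|s_k\|\le C\alpha_kE_k.\tag{11}$$

*Step 3: descent along an auxiliary sequence.* Let $z_k=x_k-Q_kg_k$. Fix $k$, write $H,S,M,P$ for the values of $\nabla^2f,S_k,M_k,P_k$ at $x_k$, and put
$$p=(I-M\psi(M))Sg_k.$$
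By the definition of $P$,
$$(I-PH)S^2g_k=Sp,\qquad S(I-HP)g_k=p.\tag{12}$$
The function $1-t\psi(t)$ vanishes on $J\cap[1/\alpha_{max},\infty)$, so the spectral theorem yields
$$\langle Mp,p\rangle\le\|p\|^2/\alpha_{max}.\tag{13}$$

By (A1), $g_{k+1}-g_k=Hs_k+O(\omega(\gamma_k)\|s_k\|)$. Using (8) and (10)–(12), we find for $\Delta=z_{k+1}-z_k$
$$\begin{aligned}\Delta&=s_k-Q_k(g_{k+1}-g_k)-(Q_{k+1}-Q_k)g_{k+1}\\&=(I-PH)s_k+O(\alpha_kE_k)=-\alpha_kSp+O(\alpha_kE_k).\end{aligned}$$
Similarly, $\nabla f(z_k)=(I-HP)g_k+O(E_k)=S^{-1}p+O(E_k)$.

The segment from $z_k$ to $z_{k+1}$ lies within distance $C\gamma_k$ of $x_k$. Therefore
$$f(z_{k+1})-f(z_k)\le\langle\nabla f(z_k),\Delta\rangle+\tfrac12\langle H\Delta,\Delta\rangle+C\omega(\gamma_k)\|\Delta\|^2.$$
Here $\|\Delta\|\le C\alpha_k(\|p\|+E_k)\le C\gamma_k$, and so $\omega(\gamma_k)\|\Delta\|\le CE_k$. Inserting the two expansions and using (13), we obtain
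$$\begin{aligned}f(z_{k+1})-f(z_k)&\le-\alpha_k\|p\|^2+\tfrac12\alpha_k^2\langle Mp,p\rangle+C\alpha_kE_k(\|p\|+E_k)\\&\le-\tfrac12\alpha_k\|p\|^2+C\alpha_kE_k(\|p\|+E_k)\le C\alpha_kE_k^2.\end{aligned}\tag{14}$$

*Step 4: definition of $V_k$.* Taylor's formula and (10) give
$$f(x_k)-f(z_k)=\big\langle(\psi(M)-\tfrac12M\psi(M)^2)Sg_k,Sg_k\big\rangle+O\big(\omega(\|g_k\|)\|g_k\|^2\big).$$
This is at most $C\|g_k\|^2$. On $J$ we have $\psi-t\psi^2/2\ge\psi/2>0$. Hence there are $c_0,\delta_0>0$ such that $f(x_k)-f(z_k)\ge c_0\|g_k\|^2$ whenever $\|g_k\|\le\delta_0$. Set
$$V_k=\min\{f(z_k),\ f(x_k)-c_0\|g_k\|^2\}.$$
Then (6) holds. If $V_k=f(z_k)$, then (7) follows from (14). Otherwise $\|g_k\|>\delta_0$, so $\gamma_k\le E_k/\omega(\delta_0)$, and by (8)
$$V_{k+1}-V_k\le f(x_{k+1})-f(x_k)-c_0\big(\|g_{k+1}\|^2-\|g_k\|^2\big)\le C\alpha_k\gamma_k^2\le C\alpha_kE_k^2.\qquad\blacksquare$$

We can now state the main result. For $\eta_k\equiv1$ it is the theorem of Sachs and Sachs. The new case is $\eta_k\to0$.

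**Theorem 1** *Let $f$ be Fréchet-differentiable and bounded below, and let $x_{k+1}=x_k+\alpha_kd_k$ satisfy (1) and (2). Let $\omega$ be a modulus and let $\eta_k\in[0,1]$ be nonincreasing. If $\eta_k\to0$, assume in addition (A1)–(A3). Suppose that*
$$\sum_k\alpha_k\Phi_k(\lambda_k)<\infty,\qquad\sum_k\Phi_k(\nu_k)<\infty.\tag{15}$$
*Then there is $f_*\in\mathbb R$ such that*
$$\lim_{k\to\infty}f(x_k)=f_*,\qquad\sum_k\alpha_k\Phi_k(\sigma(x_k))<\infty.\tag{16}$$
*If $\eta_k\to0$ and $\sum\alpha_k=\infty$, then also $\nabla f(x_k)\to0$.*

*Proof.* If $\eta=\inf\eta_k>0$, then $\eta^2t\le\Phi_k(t)\le2t$, and the assertion is the result quoted in Section 1. So let $\eta_k\to0$. After discarding finitely many indices we have $\eta_k\le1/(2L)$, and by (A2)
$$\langle g_k,d_k\rangle\le-\frac{\|g_k\|^2}{2L}+\tau_k\|g_k\|\le-\frac{\|g_k\|^2}{4L}+L\tau_k^2.$$
Put $e_k=f(x_k)-V_k$. There are constants $c_1,C_1>0$ with
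$$f(x_{k+1})-f(x_k)\le\alpha_k\big(-c_1e_k+C_1\nu_k+C_1\tau_k^2\big),\tag{17}$$
$$V_{k+1}-V_k\le C_1\alpha_k\big(w_k(e_k)e_k+\tau_k^2\big).\tag{18}$$
Inequality (18) follows from (5)–(7). If $\alpha_k$ is below a sufficiently small constant $\hat\alpha>0$, then (17) follows from (6) and
$$f(x_{k+1})-f(x_k)\le\alpha_k\langle g_k,d_k\rangle+C\alpha_k^2(\|g_k\|^2+\tau_k^2).$$
If $\alpha_k\ge\hat\alpha$, it follows from (2), (6) and $\nu_k\le\alpha_k\nu_k/\hat\alpha$.

We now interpolate between $V_k$ and $f(x_k)$. Let $K=\max\{1,4C_1/c_1\}$ and
$$u_k(t)=\min\{1,Kw_k(t)\},\qquad W_k=V_k+\int_0^{e_k}u_k(t)\,dt.$$
Since $u_k=1$ on $[1,\infty)$,
$$0\le f(x_k)-W_k\le\min\{1,e_k\}.\tag{19}$$
In particular $W_k$ is bounded below. Put $\kappa_k=\int_0^1u_k(te_k+(1-t)e_{k+1})\,dt\in[0,1]$. From $u_{k+1}\le u_k$ we get
$$\begin{aligned}W_{k+1}-W_k&\le V_{k+1}-V_k+\kappa_k(e_{k+1}-e_k)\\&=(1-\kappa_k)(V_{k+1}-V_k)+\kappa_k\big(f(x_{k+1})-f(x_k)\big).\end{aligned}$$

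Let $\Lambda=Kw_k(e_k)$. By (5) and $e_{k+1}\ge0$ we have $\kappa_k\ge\int_0^1\min\{1,t\Lambda\}\,dt$. This integral equals $\Lambda/2$ if $\Lambda\le1$, and $1-1/(2\Lambda)$ otherwise. In both cases
$$(1-\kappa_k)\Lambda\le2\kappa_k,\qquad\kappa_k\ge w_k(e_k)/4.\tag{20}$$
With (17), (18) and the choice of $K$, the first of these inequalities yields
$$W_{k+1}-W_k\le\alpha_k\kappa_k\big(C_1\nu_k-\tfrac12c_1e_k\big)+C_1\alpha_k\tau_k^2.\tag{21}$$

Next we show that
$$\kappa_k\big(C_1\nu_k-\tfrac14c_1e_k\big)\le C\big(\Phi_k(\nu_k)+\tau_k^2\big).\tag{22}$$
Let $b=\max\{\nu_k,\tau_k^2\}$. If the left-hand side is positive, then $e_k\le Cb$, and $e_{k+1}\le Cb$ by (6) and (8). Hence $\kappa_k\le Cw_k(b)$ and $\kappa_k\nu_k\le C\Phi_k(b)$, which proves (22).

Combining (20)–(22) with (5) and (6), we arrive at
$$W_{k+1}\le W_k-c\,\alpha_k\Phi_k(\|g_k\|^2)+C\alpha_k\big(\Phi_k(\nu_k)+\tau_k^2\big).$$
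By Lemma 1, $W_k$ converges and
$$\sum_k\alpha_k\Phi_k(\|g_k\|^2)<\infty.\tag{23}$$
From (1) we have $\sigma(x_k)\le\lambda_k+C(\|g_k\|^2+\tau_k^2)$. Thus (5), (15), (23) and (A3) give the convergence of the series in (16).

For the function values and the gradients, fix $\varepsilon>0$ and let $\mathcal I=\{k:\|g_k\|>\varepsilon\}$. By (23) and (A3), $\sum_{k\in\mathcal I}\alpha_k(1+\|g_k\|^2+\tau_k^2)<\infty$. Hence $\sum_{k\in\mathcal I}\|s_k\|<\infty$. For $k\notin\mathcal I$ we have $\|s_k\|\le C\alpha_k(\varepsilon+\tau_k)$.

If $\sum\alpha_k<\infty$, then $\tau_k\le1+\tau_k^2$ shows that $\sum\|s_k\|<\infty$. So $x_k$ and $f(x_k)$ converge.

If $\sum\alpha_k=\infty$, the complement of $\mathcal I$ is infinite. For large $k$ let $j$ be the largest index with $j\le k$ and $j\notin\mathcal I$. Then $j\to\infty$ as $k\to\infty$, and
$$\|g_k\|\le\|g_j\|+L\sum_{i=j}^{k-1}\|s_i\|\le C\varepsilon+C\alpha_j\tau_j+L\sum_{i\in\mathcal I,\ i>j}\|s_i\|.$$
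By (A3), $\alpha_j\tau_j\to0$. Thus $\limsup\|g_k\|\le C\varepsilon$ for every $\varepsilon>0$, that is, $g_k\to0$. By (6) and (19), $f(x_k)$ has the same limit as $W_k$. $\blacksquare$

## 3. Armijo's rule with nonsummable tolerances

We consider backtracking with some freedom in the first trial step.

**Nonmonotone Armijo rule.** Fix $\beta,\varrho\in(0,1)$ and $0<\alpha_0\le\alpha_{max}$. Given $x_k$, a direction $d_k$ with $\langle g_k,d_k\rangle<0$ and $\nu_k\ge0$, choose
$$\bar\alpha_k\in[\min\{\alpha_0,\alpha_{k-1}\},\ \alpha_{max}].$$
Let $\alpha_k$ be the first of the numbers $\bar\alpha_k,\beta\bar\alpha_k,\beta^2\bar\alpha_k,\dots$ for which (2) holds.

The search terminates because $d_k$ is a descent direction. The choice $\bar\alpha_k=\alpha_{max}$ gives the rule of Sachs and Sachs (2011, Section 4).

**Theorem 2** *Let $f$ be bounded below, let $\alpha_k$ be given by this rule, and assume (A1) and (A2) with $\tau_k=0$ and $\eta_k\downarrow0$. If (4) holds, then $f(x_k)$ converges,*
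$$\sum_k\Phi_k(\|g_k\|^2)<\infty\qquad\text{and}\qquad\nabla f(x_k)\to0.$$

*Proof.* For large $k$ we have $\langle g_k,d_k\rangle\le-\|g_k\|^2/(2L)$ and $\|d_k\|\le2L\|g_k\|$. By Taylor's formula, every trial step not exceeding $(1-\varrho)/(4L^4)$ then passes the test, even with tolerance zero. Hence
$$\alpha_k\ge\min\{\alpha_0,\ \alpha_{k-1},\ \beta(1-\varrho)/(4L^4)\}$$
for large $k$, and $\inf\alpha_k>0$. Apply Theorem 1 to a tail of the sequence, with $\lambda_k=0$ and $\sigma=\|\nabla f\|^2/(2L)$. $\blacksquare$

The choice $\omega(t)=\min\{t^\theta,1\}$, $B_k=I$, $\eta_k=0$ gives the following.

**Corollary 1** *Let $f$ be bounded below, and let $\nabla^2f$ be bounded and Hölder-continuous on $X$ with exponent $\theta\in(0,1]$. Use the above rule with $d_k=-\nabla f(x_k)$. If $\sum\nu_k^{1+\theta}<\infty$, then $f(x_k)$ converges and*
$$\sum_k\|\nabla f(x_k)\|^{2+2\theta}<\infty.$$

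The proofs are unchanged if the tolerance varies from one trial step to the next within $[0,\nu_k]$. The Metropolis type tolerances of Grapiglia and Sachs (2021) and Aminifard and Grapiglia (2025) are of this form with $\nu_k=O(k^{-a})$. If their first trial step $\alpha_{k-1}/\beta$ is capped at some $\alpha_{max}$, then Corollary 1 applies to the steepest descent versions of these methods for $a>1/(1+\theta)$. Condition (3) covers only $a>1$.

## 4. Inexact function values and gradients

Tolerances also arise when $f$ is evaluated through a discretization or an iterative solver. Suppose that in iteration $k$ we know values $\tilde f_k$ and a vector $\tilde g_k$ with
$$|\tilde f_k(x)-f(x)|\le\varepsilon_k,\qquad\|\tilde g_k-g_k\|\le\tau_k,$$
where $\varepsilon_k>0$ and the first bound holds at $x_k$ and at all trial points. No regularity of $\tilde f_k$ is required. In the manner of Berahas, Cao and Scheinberg (2021), let $\alpha_k$ be the first of the numbers $\alpha=\alpha_{max}\beta^l$, $l\ge0$, with
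$$\tilde f_k(x_k-\alpha\tilde g_k)-\tilde f_k(x_k)\le-\varrho\alpha\|\tilde g_k\|^2+3\varepsilon_k,\tag{24}$$
and let $x_{k+1}=x_k-\alpha_k\tilde g_k$. The search terminates because $f$ is continuous.

**Theorem 3** *Let $f$ be as in Corollary 1 and $\beta,\varrho\in(0,1)$. If $\sum\varepsilon_k^{1+\theta}<\infty$ and $\sum\tau_k^2<\infty$, then $f(x_k)$ converges and $\nabla f(x_k)\to0$.*

*Proof.* Let $d_k=-\tilde g_k$. We have
$$-\tau_k^2\le\langle g_k,\tilde g_k\rangle\le2\|\tilde g_k\|^2+\tau_k^2.$$
So (1) holds with $\sigma=0$ and $\lambda_k=\tau_k^2$. Moreover, (24) implies (2) with $\varrho/2$ in place of $\varrho$ and $\nu_k=5\varepsilon_k+\alpha_{max}\tau_k^2$. Theorem 1 with $\eta_k=0$ shows that $f(x_k)$ converges, and that $g_k\to0$ if $\sum\alpha_k=\infty$.

If $\tau_k\le(1-\varrho)\|\tilde g_k\|/2$, then (24) holds for all $\alpha\le(1-\varrho)/L$ by Taylor's formula. When $\sum\alpha_k<\infty$, this can happen only finitely often. Then $\|g_k\|=O(\tau_k)\to0$. $\blacksquare$

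## 5. Sharpness of the summability condition

We now construct iterations which climb a valley in the plane. The oscillation across the valley is switched on where it pushes the iterates forward, and off where it would push them back. This mechanism is borrowed from the ratchet models of physics, see Reimann (2002).

Fix $\varrho,\beta\in(0,1)$ and $\alpha_{max}>0$, and use Armijo's rule with $\bar\alpha_k=\alpha_{max}$. Choose $A\ge4/\alpha_{max}$ such that $A\alpha_{max}\beta^l\ne1$ for all integers $l\ge0$. We consider
$$f(u,v)=\tfrac12Av^2+G(u,v),\tag{25}$$
where $G$ is smooth and even in $v$. The next lemma shows how the tolerance controls $|v|$.

**Lemma 3** *There are $\varepsilon_0,q\in(0,1)$, $\alpha_{min}>0$ and $\Gamma\ge1$, depending only on $\varrho,\beta,\alpha_{max},A$, with the following property. Let $\|\nabla^2G\|\le\varepsilon_0$ on $\mathbb R^2$. Let $v\ne0$, $g=\nabla f(u,v)$ and $d=-g+(r,0)$ with $|r|\le\varepsilon_0\|g\|$. Then $\|g\|\ge A|v|/2$, $d$ is a descent direction, and Armijo's rule with tolerance $\nu\ge0$ gives a step size $\alpha\ge\alpha_{min}$. With $R=|\partial_uf(u,v)|+\sqrt\nu$, the new point $(u_+,v_+)$ satisfies*
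$$\min\{|v|/q,\ R/\Gamma\}\le|v_+|\le\max\{q|v|,\ \Gamma R\}.\tag{26}$$

*Proof.* We take $\varepsilon_0$ sufficiently small and $\Gamma_0$ sufficiently large. Since $\partial_vG(u,0)=0$, we can write $g=(p,av)$ with $|a-A|\le\varepsilon_0\le A/2$. Also $\langle g,d\rangle\le-(1-\varepsilon_0)\|g\|^2<0$. We have $v_+=(1-\alpha a)v$. By the choice of $A$,
$$1/\Gamma_0\le|1-\alpha a|\le\Gamma_0\ \text{ for all trial steps},\qquad|1-\alpha_{max}a|\ge2.$$
By Taylor's formula, a trial step $\alpha$ passes the test if and only if
$$\tfrac12\alpha A(av)^2\le\xi\|g\|^2+\nu/\alpha,\tag{27}$$
where $\xi=\xi(\alpha)$ satisfies $|\xi-(1-\varrho)|\le(1+2\alpha_{max})\varepsilon_0$. So $(1-\varrho)/2\le\xi\le1-\varrho/2$. Every $\alpha\le(1-\varrho)/A$ passes, and we may take $\alpha_{min}=\beta(1-\varrho)/A$.

If $|v|\le R/\Gamma_0$, then (27) holds for $\alpha_{max}$, and $|v_+|\ge2|v|$. Otherwise $|v_+|\ge R/\Gamma_0^2$.

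If $|v|\ge\Gamma_0R$, then dividing (27) by $(av)^2$ gives $\alpha A/2\le1-\varrho/4$ for the accepted step. Hence $\alpha_{min}A/2\le\alpha a\le2-\varrho/4$, and $|v_+|\le q|v|$ with a constant $q\in[1/2,1)$. Otherwise $|v_+|\le\Gamma_0^2R$. This proves (26) with $\Gamma=\Gamma_0^2$. $\blacksquare$

**Theorem 4** *Let $\varrho,\beta\in(0,1)$ and $\alpha_{max}>0$. Let $\omega$ be a modulus, and let $\eta_k\in[0,1]$ and $\bar\nu_k\ge0$ be nonincreasing sequences with*
$$\sum_k\bar\nu_k\big(\omega(\sqrt{\bar\nu_k})^2+\eta_k^2\big)=\infty.$$
*Then there are a function $f\in C^\infty(\mathbb R^2)$ which is bounded below and satisfies (A1), a starting point, tolerances $\nu_k\in[0,\bar\nu_k]$ and descent directions with $\|d_k+g_k\|\le\eta_k\|g_k\|$, such that Armijo's rule with $\bar\alpha_k=\alpha_{max}$ produces iterates for which*

*(i) $f(x_k)$ is bounded but does not converge,*

*(ii) $\nabla f(x_k)$ does not tend to zero.*

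*If $\omega(t)=\min\{t,1\}$, then $f$ can be chosen such that each derivative of order at least two is bounded.*

*Proof.* We use a small parameter $\varepsilon>0$. In this proof, the constants $c,C,C_j$ are independent of $\varepsilon$ and of the stage $m$ introduced below.

*Step 1: scales.* We may assume that $1\ge\bar\nu_k\to0$. To achieve this, first replace $\bar\nu_k$ by $\min\{\bar\nu_k,1\}$. Then split the indices into consecutive finite blocks such that $\sum\Phi_k(\bar\nu_k)\ge4^j$ on block $j$, and multiply $\bar\nu_k$ by $2^{-j}$ there. By (5) the series still diverges.

In **Case I**, where $\sum\bar\nu_k\,\omega(\sqrt{\bar\nu_k})^2=\infty$, let $y_k=\sqrt{\bar\nu_k}\,\omega(\sqrt{\bar\nu_k})$. In the remaining **Case II**, let $y_k=\eta_k\sqrt{\bar\nu_k}$. In both cases $y_k\downarrow0$ and $\sum y_k^2=\infty$. Choose $m_0\ge1$ with $2^{-m_0}\le y_1$, and for $m\ge m_0$ put $n_m=\max\{k:y_k\ge2^{-m}\}$. Exchanging the order of summation gives
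$$\sum_m4^{-m}n_m\ge\sum_k\min\{y_k^2/4,\ 4^{-m_0}\}=\infty.\tag{28}$$
Let $\delta_m\in\{1,\frac12,\frac14,\dots\}$ satisfy $\delta_m\le\sqrt{\bar\nu_{n_m}}<2\delta_m$, and put $\gamma_m=\varepsilon2^{-m}$. Then
$$\gamma_m\le4\varepsilon\delta_m\omega(\delta_m)\ \text{ in Case I},\qquad\gamma_m\le2\varepsilon\delta_m\eta_{n_m}\ \text{ in Case II}.\tag{29}$$
Put $\ell_m=1$ in Case II, and also if $\omega(t)=\min\{t,1\}$. Otherwise put $\ell_m=\delta_m$.

Let $D=1+2/(\varepsilon\alpha_{min})$ and $T_{m_0-1}=0$. Recursively, let $N_m$ be the largest integer in $[0,2^m]$ with
$$D\,(T_{m-1}+N_m2^m)\le n_m,\tag{30}$$
or $N_m=0$ if there is none, and set $T_m=T_{m-1}+(N_m+1)2^m$. We claim that
$$\sum_mN_m\gamma_m=\infty.\tag{31}$$
Otherwise $N_m<2^m$ for large $m$, and then $DT_m>n_m$ by the choice of $N_m$. But $\sum4^{-m}T_m=\frac43\sum(N_m+1)2^{-m}<\infty$, which contradicts (28).

*Step 2: the function.* Divide $[0,\infty)$ into half-open unit intervals, called cells. For $m=m_0,m_0+1,\dots$ in turn, stage $m$ consists of $N_m$ *climbing cells* followed by one *transfer cell*. Fix $\varphi\in C_c^\infty(\mathbb R)$ with support in $(\frac14,\frac12)$, $\varphi\ge0$ and $\int\varphi=1$. Fix an even function $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta=1$ on $[-2\Gamma,2\Gamma]$. We define $G$ in (25) by means of a function $h$ with $h(0)=0$, and we omit the index $m$ within a stage.

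A climbing cell consists of $1/\ell$ periods of length $\ell$. With $t$ the fractional part of $u/\ell$, we set there
$$G(u,v)=h(u)+b(u)\frac{v^2}{\delta^2}\zeta(v/\ell),\qquad h'(u)=\gamma\,(2\varphi(t)-1).$$
In Case II, $b=0$. In Case I, $b$ vanishes at the ends of each period and
$$b'(u)=2\Gamma^2\gamma\,\big(\varphi(t-\tfrac12)-\varphi(t)\big).$$
Thus $h$ gains $\gamma_m$ over each climbing cell.

On the transfer cell, with $t$ the fractional part of $u$, we set
$$G(u,v)=h(u),\qquad h'(u)=-\gamma_m\Big(1-\tfrac12\int_0^t\varphi\Big)-\varepsilon\chi_m\varphi(t).$$
Here $\chi_m=1$ if the value $h_m$ of $h$ at the left end of this cell is at least $\varepsilon$, and $\chi_m=0$ otherwise. For $u<0$ let $G(u,v)=-\gamma_{m_0}u$. The pieces fit together smoothly, and $\nabla^2G=0$ for integer $u$.

With a constant $\vartheta\in[\frac12,1]$ we have
$$h_{m+1}=h_m-\varepsilon\chi_m-\vartheta\gamma_m+N_{m+1}\gamma_{m+1}.$$
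Since $0\le N_m\gamma_m\le\varepsilon$, induction gives $-\sum_{j=m_0}^{m-1}\gamma_j\le h_m\le2\varepsilon$. Hence $h$ is bounded on $[0,\infty)$, and (31) forces
$$\chi_m=1\quad\text{for infinitely many }m.\tag{32}$$

Next we check (A1). In a climbing cell in Case I, the term containing $b$ is bounded by $C\gamma\ell^3/\delta^2\le C\varepsilon$. The derivatives of $G$ of order $j\ge2$ are bounded there by $C_j\gamma\ell^{3-j}/\delta^2$. If $\ell=\delta$, then (29) gives $\|\nabla^2G\|\le C\varepsilon\omega(\delta)$ and $\|\nabla^3G\|\le C\varepsilon\omega(\delta)/\delta$. By concavity of $\omega$, two points $x,y$ over this cell satisfy
$$\|\nabla^2G(x)-\nabla^2G(y)\|\le C\varepsilon\,\omega(\delta)\min\{1,\|x-y\|/\delta\}\le C\varepsilon\,\omega(\|x-y\|).$$
If $\omega(t)=\min\{t,1\}$, then $\ell=1$ and $\gamma/\delta^2\le4\varepsilon$, so the derivatives of order $j\ge2$ are bounded by $C_j\varepsilon$. These last bounds also hold in Case II and in all transfer cells. They imply the estimate $C\varepsilon\,\omega(\|x-y\|)$ as well.

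For points over different cells we use that $\nabla^2G$ vanishes where the connecting segment crosses a cell boundary. Altogether $f$ is bounded below, satisfies (A1) and has the last property stated in the theorem. For small $\varepsilon$, $\|\nabla^2G\|\le\varepsilon_0$.

*Step 3: the iteration.* Write $x_k=(u_k,v_k)$ and start at $x_1=(0,\gamma_{m_0})$. If $u_k$ lies in a climbing cell of stage $m$ and $t<\frac12$, put $\nu_k=\delta_m^2$. Otherwise put $\nu_k=0$. In the climbing cells in Case II let $d_k=-g_k+(2\gamma_m\varphi(t),0)$. In all other situations let $d_k=-g_k$.

We show by induction along the iteration that Lemma 3 applies at each step, and that in stage $m$:

- (a) the first component of $d_k$ lies in $[\gamma/2,C\gamma]$ in climbing cells, and in $[\gamma/2,C\varepsilon]$ in the transfer cell;
- (b) $R\ge\gamma/2$, and therefore $|v_k|\ge\gamma/(2\Gamma)$ by (26);
- (c) each period and each transfer cell is entered with $|v_k|\le2\Gamma\delta$, at distance at most $C\gamma$ from its left end.

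Consider a period of a climbing cell, and let $n=\delta/\gamma\ge1/(4\varepsilon)$. While $|v|\le2\Gamma\delta$ we have
$$p:=\partial_uf=h'(u)+b'(u)v^2/\delta^2,\qquad|p|\le C\gamma\le\delta.$$
So $R\le2\delta$, and (26) preserves the bound $|v|\le2\Gamma\delta$. The steps in $u$ have length at most $C\gamma$, so crossing a quarter of the period takes at least $cn$ steps. We take $\varepsilon$ so small that
$$q^{cn}\le\frac1{2n}\quad\text{for all }n\ge\frac1{4\varepsilon}.\tag{33}$$

In the first quarter $p=-\gamma$ and $R\ge\delta$. By (26), (33) and (b), this quarter is left with $|v|\ge\delta/\Gamma$.

In the second quarter $R\ge\delta$, so $|v|\ge\delta/\Gamma$ persists. In Case I this gives
$$p=-\gamma+2\gamma\varphi(t)\big(1-\Gamma^2v^2/\delta^2\big)\le-\gamma.$$
In Case II the first component of $d_k$ equals $\gamma$. Moreover, by (29) and $\|g_k\|\ge A|v_k|/2$,
$$\frac{\|d_k+g_k\|}{\|g_k\|}\le C\frac\gamma\delta\le C\varepsilon\,\eta_{n_m}\le\min\{\varepsilon_0,\eta_{n_m}\}.\tag{34}$$

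In the third quarter $p=-\gamma$ and $R=\gamma$. By (26) and (33), this quarter is left with $|v|\le\Gamma\gamma$.

In the fourth quarter, $|v|\le\Gamma\gamma$ implies $0\le b'v^2/\delta^2\le C\gamma/n^2\le\gamma/2$. Hence $-\gamma\le p\le-\gamma/2$, and (26) preserves $|v|\le\Gamma\gamma$.

In the transfer cell $\gamma_m/2\le-p=R\le C\varepsilon\le1$, so $|v|\le2\Gamma$ throughout. In its second half $p=-\gamma_{m+1}$, and crossing this half takes at least $c/\gamma_{m+1}$ steps. By (26) and (33) with $n=1/\gamma_{m+1}$, the cell is left with $|v|\le\Gamma\gamma_{m+1}\le2\Gamma\delta_{m+1}$. This completes the induction.

*Step 4: conclusion.* By (a), each step in stage $m$ increases $u$ by at least $\alpha_{min}\gamma_m/2$. So every cell is crossed, and a cell of stage $m$ contains at most $D2^m$ iterates. By (30), an iterate in a climbing cell of stage $m$ has index $k\le n_m$. Consequently $\nu_k\le\delta_m^2\le\bar\nu_k$, and (34) gives $\|d_k+g_k\|\le\eta_k\|g_k\|$.

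The values $f(x_k)$ are bounded because $u_k\ge0$ and $|v_k|\le2\Gamma$. The set $\{\varphi>1\}$ contains an interval, and the steps in $u$ are at most $C\varepsilon$. For small $\varepsilon$, each transfer cell with $\chi_m=1$ therefore contains an iterate with $\|g_k\|\ge\varepsilon$. There $\nu_k=0$ and $d_k=-g_k$, so
$$f(x_{k+1})-f(x_k)\le-\varrho\,\alpha_{min}\,\varepsilon^2.$$
By (32) this happens infinitely often, which proves (i) and (ii). $\blacksquare$

These iterates satisfy (1) with $\sigma=0$, $\lambda_k=0$, and (2) with the tolerances $\bar\nu_k$ themselves. For nonincreasing $\nu_k$, condition (4) is therefore *necessary and sufficient* for $f(x_k)$ to converge along all iterations which satisfy (2) and (A1)–(A3) with descent directions and with $f$ bounded below. In particular, the exponent $1+\theta$ in Corollary 1 is optimal, and bounded higher derivatives do not raise it above $2$.

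None of the three kinds of assumption in (A1)–(A3) can be omitted. To see this, let $\bar\nu_k$ be any nonincreasing sequence with $\sum\bar\nu_k=\infty$.

*The Hessian.* Choose $t_j\in(0,1]$ such that the terms $\bar\nu_k\ge t_j^2$ have sum at least $8^j$. The modulus $\omega(t)=\sum_{j\ge1}2^{-j}\min\{t/t_j,1\}$ satisfies $\sum_k\bar\nu_k\omega(\sqrt{\bar\nu_k})^2\ge2^j$ for every $j$. By Theorem 4, exact steepest descent can fail on a function with a bounded, uniformly continuous Hessian.

*The directions.* Theorem 4 applies with any constant $\eta_k=\eta\in(0,1)$ and $\omega(t)=\min\{t,1\}$. Hence it is not enough that the directions are gradient related.

*The step sizes.* Let $\phi$ be smooth with $\phi=0$ on $(-\infty,-\frac12]$, $\phi=1$ on $[\frac12,\infty)$, $\phi(0)=0$ and $\phi'(0)=-1$. Put $c_k=\bar\nu_k/(1+\varrho)$ and $f(x)=\sum_kc_k\phi(x-k)$ on $\mathbb R$. This function is bounded below and has bounded derivatives. The iteration $x_k=k$, $d_k=-f'(k)=c_k$, $\alpha_k=1/c_k$ satisfies (2) with $\nu_k=\bar\nu_k$, but $f(x_k)\to\infty$.

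## 6. Conclusions

Under (A1)–(A3), summability of the tolerances in the theorem of Sachs and Sachs can be replaced by the weighted condition (4). The function values still converge, a weighted Zoutendijk condition holds, and for $\eta_k\downarrow0$ and nonsummable step sizes the whole sequence of gradients tends to zero. For nonincreasing bounds on the tolerances the condition cannot be weakened. The examples which show this have unbounded iterates, so they do not exclude weaker conditions under additional compactness assumptions.
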